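# How fast can one decide the type of the mean with finite memory?

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider rules which decide, with almost surely finitely many mistakes, whether the mean of a law on [0, 1] lies in a given set $A$, a null set of means outside $A$ being excepted. The set $A$ meets (0, 1) and is covered by countably many closed null sets. The rules have $s\ge4$ memory states, randomized time-varying transitions and a fixed decision in each state. We determine the best power of $1/\log n$ at which the error probability, averaged over the mean, can decay. It is $s-3$ if $A$ is countable, and $(s-\frac72)(1-\dim_P A)$ if $A$ is uncountable, where $\dim_P$ is packing dimension. Thus uncountability has a cost even in dimension zero, which is not the case with unlimited memory.

*Keywords:* Hypothesis testing, finite memory, packing dimension, coin problem.

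## 1. Introduction

Let $x_1,x_2,\ldots$ be i.i.d. observations in [0, 1] whose law, and in particular whose mean $\theta$, is unknown. A set $A\subset[0,1]$ of Lebesgue measure zero is given, and after each observation we announce whether $\theta\in A$. A rule *decides* $A$ if there is a null set $N$, disjoint from $A$, such that under every law with mean outside $N$ only finitely many announcements are wrong, a.s.

Cover (1973) showed that every countable set can be decided. Kulkarni and Zeitouni (1991) extended this to a class which contains uncountable sets, such as the Cantor set. For null sets, their structural assumption is equivalent to the covering condition in the following, which is in force throughout.

**Assumption.** The set $A$ meets (0, 1) and is contained in a countable union of closed sets of measure zero.

The argument behind the topological criterion of Dembo and Peres (1994) shows that the covering condition cannot be weakened. What can still be improved is the speed of the rule and the resources it uses. Hirschler and Cover (1975) decided the rationality of the bias of a coin by a deterministic time-varying rule with eight memory states. See Berg, Ordentlich and Shayevitz (2024) for a survey of finite memory inference, and Leshem (2026) for computability constraints.

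In this note we find the trade-off between memory and speed for every set satisfying the assumption. An *$s$-state rule* keeps a statistic $T_n\in\{1,\ldots,s\}$, with $T_0$ fixed and
$$T_n=\Phi_n(T_{n-1},x_n,u_n).$$
Here the $\Phi_n$ are measurable, and the $u_n$ are i.i.d. uniform variables independent of the data. Each state is labelled, once and for all, as *accepting* (announce $\theta\in A$) or *rejecting*. Write $P_\theta$ for probabilities when the observations are Bernoulli($\theta$). We measure speed by
$$e_n=\int_0^1P_\theta(\text{the $n$th announcement is wrong})\,d\theta .$$
The rule we construct behaves identically under all laws with the same mean, so taking the worst law for each $\theta$ would give the same results.

Let $|E|$ denote Lebesgue measure and $E^\delta$ the open $\delta$-blowup of $E$. The upper box dimension of $E$ is the infimum of the $d\ge0$ with $|E^\delta|=O(\delta^{1-d})$ as $\delta\to0$. The packing dimension $\dim_PA$ is the infimum of the $d$ such that $A$ is covered by countably many sets of upper box dimension at most $d$ (Falconer, 1990, Chapter 3).

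Let $\gamma_s(A)$ be the supremum of the $\gamma\ge0$ for which some $s$-state rule decides $A$ with $e_n=O((\log n)^{-\gamma})$. We prove that, under the assumption and for $s\ge4$,
$$
\gamma_s(A)=\begin{cases}s-3,&A\text{ countable},\\[2pt] (s-\tfrac72)(1-\dim_PA),&A\text{ uncountable}.\end{cases}\tag{1.1}
$$
No rule with fewer than four states decides $A$. With unlimited memory, the corresponding exponent of $1/n$ is $\frac12(1-\dim_PA)$, whether or not $A$ is countable (see the remarks in Section 3). With finite memory, the step from Cover's sets to those of Kulkarni and Zeitouni always lowers the exponent by at least $\frac12$.

The closest quantitative results concern the *coin problem*, in which two given biases are to be distinguished from $n$ tosses. With $w$ states, the smallest detectable difference is of order $(\log n)^{-(w-2)}$ (Brody and Verbin, 2010; Steinberger, 2013). This accounts for the exponent in the first line of (1.1), but not for the second. For an uncountable set, the rule must react to biases inside short gaps while ignoring both endpoints of each gap. Our main estimate, Lemma 4, shows that this is harder than distinguishing two biases, by a factor $\sqrt{\log n}$ in resolution. It rests on a one-sided bound for second derivatives which is a factor $\log n$ better than the two-sided one.

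Section 2 describes a rule which approaches the exponents in (1.1). Section 3 shows that they cannot be exceeded.

## 2. The decision rule and its speed

We first describe the building blocks. A *trial of depth* 1 reads one observation $x$ and succeeds with probability $p(x)$, where $p:[0,1]\to[0,1]$ is affine. Its success probability is thus $p(\theta)$, whatever the law. A *trial of depth* $v\ge2$ runs finitely many trials of depth $v-1$ in succession, and succeeds if each has a prescribed outcome. For $v\ge2$, a product of success probabilities of depth $v$ is again one of depth $v$.

A trial of depth $v$ can be run with $v$ states: $v-1$ for the current subtrial, and one to record that a wrong outcome has occurred. Its outcome need not be stored, since it can be acted upon in the transition which reads its last observation. An *alarm of depth* $v$ is a finite sequence of trials of depth $v$, and it *fires* at the first success. It too runs with $v$ states. The *length* of a trial or alarm is the number of observations allotted to it.

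Let $s\ge4$. We use $a=s-2$ accepting states and two rejecting states. Fix compact null sets $\{0,1\}\subset K_1\subset K_2\subset\cdots\subset[0,1]$ whose union contains $A$, and $d\in[0,1]$, such that
$$|K_j^\delta|\le C_j\delta^{1-d},\qquad 0<\delta\le1 .$$
If $A$ is countable, take the $K_j$ finite and $d=0$. Otherwise any $d\in(\dim_PA,1)$ is possible, and $d=1$ is always possible by the assumption. Throughout this section $k=2^m$, $R=k^{a+1}$, and
$$
\delta_m=\begin{cases}m\,k^{-(a-1)},&A\text{ countable},\\ 2k^{-(a-3/2)},&A\text{ uncountable}.\end{cases}
$$

Let $m_1<m_2<\cdots$ be large integers. Parse the observations into blocks indexed by $m\ge m_1$. Block $m$ uses the set $K=K_j$, where $m_j\le m<m_{j+1}$, and two alarms.

The *exit alarm* has depth $a$ and length at most $\exp(km^3)$, and satisfies
$$
P_\theta(\text{fire})\le k^{-(a+2)}\ \ (\theta\in K),\qquad P_\theta(\text{fire})\ge1-k^{-(a+2)}\ \ (\theta\notin K^{\delta_m}).\tag{2.1}
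$$
It is constructed in Lemma 1 below.

The *return alarm* has depth 2. For each $c\in\{0,1/k,\ldots,1\}$ within distance $1/k$ of $K$, it contains $4^k/R$ trials with success probability
$$\Big(\frac{1+\theta-c}2\Big)^k\Big(\frac{1-\theta+c}2\Big)^k .$$

Block $m$ consists of $R$ rounds. Each round has a slot for the return alarm, followed by a slot for the exit alarm. The return alarm is run if the rule is rejecting at the start of its slot, and the exit alarm is run if the rule is accepting at the start of its slot. Otherwise the rule waits. When an alarm fires, the rule changes its decision and waits for the end of the slot.

**Theorem 1.** *Let $A$ satisfy the assumption and let $s\ge4$. If the $m_j$ are large enough, the above $s$-state rule decides $A$. Moreover:*

(a) *If $A$ is countable, then $e_n\le(\log n)^{-(s-3)+o(1)}$.*

(b) *If $A$ is uncountable, then $e_n\le(\log n)^{-(s-7/2)(1-d)+o(1)}$, with $d$ as chosen above.*

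Before the proof we construct the exit alarm. Waiting for rare patterns goes back to Cover (1969), and the functions $f_v$ below are the iterated AND–OR tests familiar from the coin problem (Brody and Verbin, 2010).

**Lemma 1.** *For each $K=K_j$, an exit alarm exists for all sufficiently large $m$.*

**Proof.** All limits are as $m\to\infty$. It suffices to cover $[0,1]\setminus K^{\delta_m}$ by at most $k^a$ sets $U$ with the following property. There are a number $\alpha\in[e^{-O(k)},1]$ and a trial of depth $a$ and length $e^{O(k)}$ whose success probability $f$ satisfies
$$f\ge\alpha\ \text{ on }U,\qquad f\le\alpha/2\ \text{ on }K.\tag{2.2}$$
Indeed, put $r=m^2$, and for each $U$ include $\lceil2^{r/2}\alpha^{-r}\rceil$ trials with success probability $f^r$. On $K$ the alarm fires with probability at most $2k^a2^{-r/2}$. Off $K^{\delta_m}$ it fails to fire with probability at most $\exp(-2^{r/2})$. Its length is $\exp(O(km^2))$.

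Define polynomials
$$f_2(t)=\Big(\frac{1+t}e\Big)^k,\qquad f_{v+1}(t)=(1-f_v(-t))^{M_v},\qquad M_v=\lceil k/f_v(0)\rceil .$$
Each $f_v$ is increasing on $[-1,1]$, and by induction $f_v(0)=e^{-k+o(1)}$. For $c\in[0,1]$, both $f_v(\theta-c)$ and $f_v(c-\theta)$ are success probabilities of trials of depth $v$ and length $e^{O(k)}$. Further,
$$\varphi_v(z):=f_v(zk^{-(v-1)})/f_v(0)\longrightarrow e^z\quad\text{locally uniformly in }\mathbb C.\tag{2.3}$$
This is clear for $v=2$. If it holds for $v$, then the derivatives converge too, so $k(1-\varphi_v(-z/k))\to z$ locally uniformly. Hence
$$\varphi_{v+1}(z)=\Big(1+\frac{f_v(0)\,(1-\varphi_v(-z/k))}{1-f_v(0)}\Big)^{M_v}\longrightarrow e^z .$$

*The uncountable case.* Let $\delta=k^{-(a-3/2)}$ and $\Pi(t)=f_a(t)f_a(-t)$. We claim that, for $y\in\{1,2\}$,
$$\Pi(y\delta)/\Pi(0)\to e^{-y^2},$$
and that, for large $m$, $\Pi(t)\ge\Pi(y\delta)$ when $|t|\le y\delta$, while $\Pi(t)\le\Pi(y\delta)$ when $y\delta\le|t|\le1$.

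For $a=2$ this follows from $\Pi(t)/\Pi(0)=(1-t^2)^k$. For $a\ge3$, write $q=f_{a-1}(0)$, $\varphi=\varphi_{a-1}$ and $z=tk^{a-2}$. Then
$$\Pi(t)=(1-qH(z))^{M_{a-1}},\qquad H(z)=\varphi(z)+\varphi(-z)-q\varphi(z)\varphi(-z).$$
The function $H$ is even, and by (2.3) it converges to $2\cosh z$ together with its derivatives. So for large $m$ it is convex on $[-2,2]$ and increasing on $[0,2]$. For $2\le z\le k^{a-2}$ we have $H(z)\ge\varphi(z)\ge\varphi(2)>H(1)$. The point $t=y\delta$ corresponds to $z=y/\sqrt k$, so the two inequalities follow. The limit follows from $H(y/\sqrt k)-H(0)\sim y^2/k$ and $qM_{a-1}\sim k$.

Now take a maximal $\delta$-separated set of points $c$ in $[0,1]\setminus K^{2\delta}$. For each of them, (2.2) holds with $U=[c-\delta,c+\delta]\cap[0,1]$, $f(\theta)=\Pi(\theta-c)$ and $\alpha=\Pi(\delta)$.

*The countable case.* For consecutive points $c<c'$ of the finite set $K$, take $U=[c+\delta_m,c'-\delta_m]$.

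If $a=2$, choose $\beta\in(0,1)$ so that
$$\psi(\theta)=\beta\log\frac{1+\theta}3+(1-\beta)\log\frac{2-\theta}3$$
satisfies $\psi(c)=\psi(c')$. Rounding $\beta k$ to an integer gives a trial of depth 2 with $\log f=k\psi+O(1)$. By strict concavity, $\psi\le\psi(c)$ on $K$, while on $U$ it exceeds $\psi(c)$ by at least a fixed positive multiple of $m/k$. This gives (2.2).

If $a\ge3$, take $f(\theta)=f_a(\theta-c)f_a(c'-\theta)$. Then $f\le f_a(0)$ on $K$. On $U$, one factor is at least $f_a((c'-c)/2)$, and the other is at least $(e^2+o(1))f_a(0)$ by (2.3). It remains to check that $f_a(t)\to1$ for fixed $t\in(0,1]$. We have $1-f_a(t)\le M_{a-1}f_{a-1}(-t)$. For $a=3$ this is at most $(k+1)(1-t)^k$. For $a\ge4$ we have $M_{a-1}=O(ke^k)$, while (2.3) gives, for large $m$,
$$f_{a-1}(-t)\le\exp\big(-kf_{a-2}(t)/f_{a-2}(0)\big)\le e^{-2k}.\qquad\square$$

**Proof of Theorem 1.** Choose $m_j\ge C_j$ so large that Lemma 1 applies to $K_j$ for all $m\ge m_j$, and that $|K_j^{\rho_j}|\le2^{-j}$, where $\rho_j=2\cdot2^{-m_j/4}$. Then $N=(\limsup_jK_j^{\rho_j})\setminus A$ is a null set.

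The success probabilities in the return alarm add up to
$$\sigma(\theta)=R^{-1}\sum_c(1-(\theta-c)^2)^k,$$
and the alarm fires with probability between $1-e^{-\sigma}$ and $\sigma$. We have $\sigma\le(k+1)/R$ everywhere and $\sigma\ge1/(2R)$ on $K$. At distance at least $2k^{-1/4}$ from $K$ we have $\sigma\le(k+1)e^{-\sqrt k}/R$.

Let $\theta\in A$. Then $\theta\in K$ in all late blocks. The probability of an exit in such a block is at most $Rk^{-(a+2)}=2^{-m}$, so there are a.s. finitely many exits. A late block begun in a rejecting state contains a return with conditional probability at least $1-e^{-1/2}$. Hence the rule a.s. accepts from some time on.

Let $\theta\notin A\cup N$. In all late blocks, $\theta$ is at distance at least $2k^{-1/4}\ge\delta_m$ from $K$. The probability of a return in such a block is at most $(k+1)e^{-\sqrt k}$, which is summable in $m$. By (2.1), the rule a.s. rejects from some time on. Thus the rule decides $A$.

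Finally, let $n$ lie in block $m>m_1$, and let $\theta\notin K^{\delta_{m-1}}$, where $K$ is the set used in block $m$. If the rule accepts at time $n$, then either the exit alarm of the last completed round was run and did not fire, or the return alarm of the current round fired. This has probability $O(k^{-a})$. Since $|A|=0$,
$$e_n\le m\,\delta_{m-1}^{1-d}+O(k^{-a}).$$
The lengths of the alarms give $\log n=O(km^3)$, so $k\ge(\log n)^{1-o(1)}$. Both bounds follow. □

## 3. Lower bounds

We now show that no rule has a better exponent. Only Bernoulli observations are used.

**Theorem 2.** *Let $A$ satisfy the assumption, and suppose that an $s$-state rule decides $A$. Then $s\ge4$, and:*

(a) $\liminf_n(\log n)^{s-3}e_n>0$.

(b) *If $A$ is uncountable, then $\limsup_n(\log n)^{(s-7/2)(1-d)}e_n>0$ for $d=0$ and for every $d\in(0,\dim_PA)$.*

(c) *If $A$ is the middle-thirds Cantor set, then $\liminf_n(\log n)^{(s-7/2)(1-\log2/\log3)}e_n>0$.*

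Theorems 1 and 2 together give (1.1).

Before the proof we need some notation and three lemmas. Fix $J=[\eta,1-\eta]$ with $0<\eta<\frac12$. Let $n\ge4$ and $L=\log n$. Primes on functions denote derivatives in $\theta$. Constants $C$ depend only on $\eta$ and the width, defined next.

A *chain* is a finite, time-inhomogeneous Markov chain $X_0,\ldots,X_{\bar n}$, $\bar n\le n$, whose transition probabilities are affine functions of $\theta\in[0,1]$. It has an absorbing state $\dagger$, and is *killed* on entering it. All other states are *live*, and $X_0$ is a fixed live state. A *vertex* is a pair (time, state), and vertices at time $\bar n$ are *final*. The chain has *width* $b$ if it has at most $b$ live states at each time $0<t<\bar n$.

Let $\mathcal G_b$ be the class of functions $g(\theta)=P_\theta(X_{\bar n}\in B)$, where the chain has width $b$ and $B$ is a set of live states. By merging states, we may assume that there are at most two live final vertices. Each $g\in\mathcal G_b$ is either identically zero or positive on (0, 1). The members of $\mathcal G_0$ are affine.

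Given such a chain, let $\pi(w)$ be the probability of visiting the vertex $w$, and $h(w)$ the probability of ending in $B$ when started from $w$. Suppose that some non-final vertices, including the initial one, are *marked*. For marked $w$, let $q(w,y)$ be the probability that the first marked or final vertex after $w$ is $y$. Put $q(w,\cdot)=0$ for final $w$.

The matrix $G=(I-q)^{-1}$ satisfies $G'=Gq'G$. On marked and final vertices, $\pi$ is a row of $G$ and $h=G1_B$. Thus $g'=\pi q'h$ and $g''=\pi q''h+2\pi'q'h$. Since the row sums of $q$ do not depend on $\theta$,
$$
\begin{aligned}
g'&=\sum_{w,y}\pi(w)q'(w,y)\,(h(y)-h(w)),\\
g''&=\sum_{w,y}\big(\pi(w)q''(w,y)+2\pi'(w)q'(w,y)\big)(h(y)-h(w)).
\end{aligned}\tag{3.1}
$$

The first lemma is a probabilistic variant of the pairwise-distance argument of Braverman, Rao, Raz and Yehudayoff (2014).

**Lemma 2.** *For any marking and any $\theta$,*
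$$\sum_{w,y}\pi(w)^2q(w,y)\,|h(y)-h(w)|\le1 .$$

**Proof.** Start two independent copies of the chain at a marked vertex $w$. Let $Y_t$ and $\tilde Y_t$ be the values of $h$ along them; these are martingales in [0, 1]. Let $\sigma$ be the next time at which the first copy is at a marked or final vertex. Let $\tau$ be the next time at which both copies are at the same marked vertex, with $\tau=\bar n$ if there is no such time. Then $\sigma\le\tau$.

Given the first copy, $\tilde Y_\sigma$ has mean $h(w)$. By Jensen's inequality and optional stopping,
$$\sum_yq(w,y)|h(y)-h(w)|\le E|Y_\sigma-\tilde Y_\sigma|\le E|Y_\tau-\tilde Y_\tau|\le P(\tau=\bar n).$$
Now run two independent copies from time 0. Then $\pi(w)^2P(\tau=\bar n)$ is the probability that $w$ is the last marked vertex they share. These events are disjoint for different $w$. □

The next proof is an induction on the width with bounds relative to $g$, as in Chattopadhyay, Hatami, Reingold and Tal (2018). The essential point is the exponent $2b-1$ in (3.3).

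**Lemma 3.** *Let $b\ge0$, let $g\in\mathcal G_b$ be nonzero, let $\theta\in J$, and put $\ell=\log(n/g(\theta))$. Then, at $\theta$,*
$$|g'|\le Cg\,\ell^{b},\qquad|g''|\le Cg\,\ell^{2b}.\tag{3.2}$$
*If $b\ge1$, then also*
$$(\log g)''\ge-C\ell^{2b-1}.\tag{3.3}$$
*If $b\ge1$ and the chain defining $g$ has $P_\theta(X_{\bar n}\ne\dagger)\ge\frac12$, then*
$$|g'|\le CL^{b-1},\qquad|g''|\le CL^{2b-2}.\tag{3.4}$$

**Proof.** For $b=0$, $g$ is affine and nonnegative on [0, 1], so $|g'|\le g/\eta$ and $g''=0$. Let $b\ge1$, and assume (3.2) for $b-1$. All markings and cutting times below are chosen at the given $\theta$ and held fixed when differentiating.

*Step 1: proof of* (3.4). At each non-final time, mark a most likely live state. Then $\pi(w)\ge1/(2b)$ for marked $w$, and at most $b-1$ live states are unmarked at each such time. For live $y$ it follows that $q(w,y)\in\mathcal G_{b-1}$. For $y=(\bar n,\dagger)$, splitting according to the time of killing writes $q(w,y)$ as a sum of at most $n$ members of $\mathcal G_{b-1}$.

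For fixed $j$ and $0<x\le1$ we have $x\log^j(n/x)\le C_jL^j(x+n^{-3})$. The induction hypothesis therefore gives
$$|q^{(i)}(w,y)|\le CL^{i(b-1)}\big(q(w,y)+n^{-2}\big),\qquad i=1,2 .$$
There are $O(n^2)$ pairs $(w,y)$, so by Lemma 2,
$$\sum_{w,y}|q^{(i)}(w,y)|\,|h(y)-h(w)|\le CL^{i(b-1)}.$$
The first line of (3.1) now gives $|g'|\le CL^{b-1}$. The same bound, applied to the chain stopped at the time of $w$, gives $|\pi'(w)|\le CL^{b-1}$. The second line of (3.1) then gives the bound on $g''$.

*Step 2: cutting paths into pieces.* We now drop the condition on survival. Let $v$ be a live vertex at time $t<\bar n$. Let $t_v\in[t,\bar n-1]$ be the last time in this range at which the chain started from $v$ is alive with probability at least $\frac12$. At each time in $[t,t_v]$, choose a most likely live state of the chain started from $v$, and call the resulting vertex *$v$-marked*. In particular, $v$ is $v$-marked.

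Consider a path from $v$ which is alive at time $t_v+1$. Let $w$ be its last $v$-marked vertex, and $y$ its vertex at time $t_v+1$. Call $(v,w,y)$ a *piece*. The probability of this piece, starting from $v$, is a product $pr$, where:

- $p$ is the probability of going from $v$ to $w$. It is at least $1/(2b)$, and (3.4) applies to it.
- $r$ is the probability of going from $w$ to $y$ without meeting another $v$-marked vertex. It belongs to $\mathcal G_{b-1}$.

Start at the initial vertex, and repeat the construction from $y$ until time $\bar n$. This assigns a unique sequence $\omega$ of pieces to each path ending in $B$. Hence $g=\sum_\omega g_\omega$ identically in $\theta$, where $g_\omega$ is the product of the factors $pr$ over the pieces of $\omega$. Discard the terms which vanish.

Let $\kappa(\omega)$ be the number of pieces in $\omega$, and let $\lambda(\omega)\ge L$ be the largest value of $\log(n/r)$ among them. Apply (3.4) to each $p$ and the induction hypothesis to each $r$. This yields
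$$|(\log g_\omega)'|\le C\kappa\lambda^{b-1},\qquad|(\log g_\omega)''|\le C\kappa\lambda^{2b-2}.\tag{3.5}$$

*Step 3: averaging.* Let $Q(\omega)=g_\omega(\theta)/g(\theta)$. If $t_v+1<\bar n$, the chain started from $v$ survives to time $t_v+1$ with probability less than $\frac12$. Hence
$$Q(\kappa>j)\le2^{-j}/g,\qquad j=0,1,\ldots.$$
There are at most $Cn^2$ possible pieces, and the chain uses a given one with probability at most its factor $r$. Hence
$$Q(\lambda>x)\le Cn^3e^{-x}/g .$$
It follows that, for every fixed $j$, the $j$th moments of $\kappa$ and $\lambda$ under $Q$ are $O(\ell^j)$. Finally,
$$(\log g)'=E_Q(\log g_\omega)',\qquad(\log g)''=E_Q(\log g_\omega)''+\operatorname{Var}_Q\big((\log g_\omega)'\big).$$
By (3.5) and the Cauchy–Schwarz inequality, the first expectation is $O(\ell^b)$, the second is $O(\ell^{2b-1})$, and the variance is $O(\ell^{2b})$. This proves (3.2). Since the variance is nonnegative, it also proves (3.3). □

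We shall use the coin theorem in the following form (Steinberger, 2013; Steinke, Vadhan and Wan, 2017; see Agrawal, 2020, Corollary 2.4). Let $f:\{-1,1\}^n\to\{0,1\}$ be computed by a deterministic time-varying automaton with $a\ge2$ states which reads its inputs once, in order. Then, for independent uniform signs $\xi_i$,
$$\sum_i|E\,\xi_if(\xi)|\le C_a(\log n)^{a-2}.$$
Consequently, a chain which has $a$ live states and is never killed satisfies
$$\Big|\frac d{d\theta}P_\theta(X_t=u)\Big|\le CL^{a-2},\qquad\theta\in J.\tag{3.6}$$
Indeed, each transition matrix at $\theta+\eta\varepsilon$ is the mixture, with weights $(1\pm\varepsilon)/2$, of those at $\theta\pm\eta$. Each of the latter is a mixture of deterministic maps. So $P_{\theta+\eta\varepsilon}(X_t=u)$ is an average, with weights independent of $\varepsilon$, of expectations of such functions $f$ under signs of mean $\varepsilon$. Differentiating at $\varepsilon=0$ gives (3.6).

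**Lemma 4.** *Let $a\ge2$. There is $c=c(a,\eta)>0$ with the following property. Consider a chain with $a$ live states, and let $F(\theta)$ be the probability that it is killed. If $\theta_-\le\theta\le\theta_+$ lie in $J$ and $\theta_+-\theta_-\le cL^{-(a-3/2)}$, then*
$$F(\theta)\le11a\,\big(F(\theta_-)+F(\theta_+)\big)+1/n .$$

**Proof.** We first show that, if $c$ is small, every $g\in\mathcal G_{a-1}$ satisfies
$$g(\theta)\le e\,\big(g(\theta_-)+g(\theta_+)\big)+n^{-3}.\tag{3.7}$$
We may assume that $g(\theta)>n^{-3}$ and, by symmetry, that $g'(\theta)\ge0$. Move from $\theta$ towards $\theta_+$. As long as $g\ge g(\theta)/e$, we have $\ell\le5L$, so (3.3) gives $(\log g)''\ge-CL^{2a-3}$. By Taylor's formula, $\log g\ge\log g(\theta)-Cc^2$ throughout this stretch. If $Cc^2<1$, the level $g(\theta)/e$ is therefore never reached in $[\theta,\theta_+]$. This proves (3.7).

We may assume that $F(\theta_\pm)\le1/(4a)$, since otherwise the lemma is trivial. Let $\hat X$ be the chain obtained by redirecting every killing transition to a fixed live state. At each time $t$, choose a state $z_t$ with $P_{\theta_-}(\hat X_t=z_t)\ge1/a$. In particular, $z_0$ is the initial state. By (3.6), $P_{\theta_+}(\hat X_t=z_t)\ge1/(2a)$ if $c$ is small. The chains $X$ and $\hat X$ agree until $X$ is killed, so
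$$P_{\theta_\pm}(X_t=z_t)\ge1/(4a).$$

For $t<\tau\le\bar n$, let $g_{t,\tau}$ be the probability that $X$, started from $z_t$ at time $t$, avoids $z_i$ at each time $t<i<\tau$ and is killed at step $\tau$. Then $g_{t,\tau}\in\mathcal G_{a-1}$. Splitting according to the last $t$ with $X_t=z_t$ gives
$$F(\theta)=\sum_{t<\tau}P_\theta(X_t=z_t)\,g_{t,\tau}(\theta).$$
Thus $F\le\sum g_{t,\tau}$ everywhere, while $\sum g_{t,\tau}\le4aF$ at $\theta_-$ and at $\theta_+$. Sum (3.7) over the at most $n^2$ pairs $(t,\tau)$, and note that $4e<11$. □

**Proof of Theorem 2.** We first check that each decision needs two states. Suppose that one of them is made in a single state $u$. Take $\theta_0,\theta_1\in(0,1)\setminus N$ at which this decision is right and wrong, respectively. For some $j$, the event $\{T_t=u\text{ for all }t\ge j\}$ has positive $P_{\theta_0}$-probability. So, at $\theta_0$, the probabilities of leaving $u$ after time $j$ are summable and less than 1, and $T_j=u$ has positive probability. Transition probabilities are affine in $\theta$, so the same holds at $\theta_1$. The event then has positive $P_{\theta_1}$-probability, a contradiction.

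Hence $s\ge4$, and there are at most $a=s-2$ accepting states. By adding unused states to the chains below, we may suppose that there are exactly $a$.

Consider the pairs $(j,u)$ such that $u$ is accepting and $P_\theta(T_j=u)$ is not identically zero. This probability is then bounded away from zero on $J$. Let $Z_{j,u}$ be the set of $\theta\in J$ for which the rule, started from $u$ at time $j$, ever rejects with probability at most $1/(88a)$. That probability is a supremum of polynomials in $\theta$, so $Z_{j,u}$ is closed. At each point of $Z_{j,u}$, the rule accepts from time $j$ on with positive probability. Hence $Z_{j,u}\subset A\cup N$, and $Z_{j,u}$ is null. Since the rule decides $A$, these countably many sets cover $A\cap J$.

Fix $Z=Z_{j,u}$. For $n>j$, run the rule from $u$ at time $j$ until time $n$, and kill it when it rejects. This is a chain with $a$ live states. If $F_n$ is its killing probability, then for some $c_Z>0$,
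$$e_n\ge c_Z\,\big|\{\theta\in J:F_n(\theta)\le\tfrac12\}\big|.\tag{3.8}$$
Put $\Delta_n=c(\log n)^{-(a-3/2)}$, with $c$ from Lemma 4. For $n\ge4$, that lemma shows that
$$F_n\le\tfrac12\ \text{ on every interval of length at most $\Delta_n$ with both endpoints in $Z$}.\tag{3.9}$$

(a) Choose $\eta$ so that some $\theta_0\in A$ is interior to $J$, and choose $Z$ containing $\theta_0$. Then $F_n(\theta_0)\le\frac14$. By (3.4), $|F_n'|\le CL^{a-1}$ at all points of $J$ where $F_n\le\frac12$. So $F_n\le\frac12$ on an interval whose length is at least a fixed multiple of $L^{-(a-1)}$. Now apply (3.8).

(b) Call the bounded components of $\mathbb R\setminus Z$ *gaps*. Let $\Gamma(\delta)$ be the total length of the gaps of length at most $\delta$. By (3.8) and (3.9), for large $n$,
$$e_n\ge c_Z\,\Gamma(\Delta_n).$$
Note that $\Delta_{n+1}/\Delta_n\to1$.

Let $d=0$. Since $A$ is uncountable, we can choose $\eta$ and $Z$ so that $Z$ is infinite. Being compact and null, $Z$ then has arbitrarily short gaps. A gap whose length lies in $(\Delta_{n+1},\Delta_n]$ gives $e_n\ge c_Z\Delta_{n+1}$. This happens for infinitely many $n$, as required.

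Let $0<d<\dim_PA$. We can choose $\eta$ and $Z$ so that $Z$ has upper box dimension greater than $d$. Suppose that $e_n=O(\Delta_n^{1-d})$. Then $\Gamma(\delta)=O(\delta^{1-d})$, so there are $O(2^{id})$ gaps with length in $(2^{-i-1},2^{-i}]$. Summing over $i$, there are $O(\delta^{-d})$ gaps longer than $\delta$. Since $Z$ is null,
$$|Z^\delta|\le\Gamma(\delta)+2\delta\big(1+O(\delta^{-d})\big)=O(\delta^{1-d}),$$
contrary to the choice of $Z$.

(c) Take $\eta=\frac29$. By Baire's theorem, some $Z$ contains the part of the Cantor set lying in one of its construction intervals, say of length $3^{-i_0}$. For $i\ge i_0$, that interval contains $2^{i-i_0}$ construction intervals of length $3^{-i}$, all with endpoints in $Z$. Take the least $i$ with $3^{-i}\le\Delta_n$. For large $n$, (3.8) and (3.9) give
$$e_n\ge c_Z2^{-i_0}(2/3)^i,$$
which is at least a fixed multiple of $\Delta_n^{1-\log2/\log3}$. □

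**Remarks.** (1) A mistake at time $n$ means that the last mistake occurs no earlier. So Theorem 2 also bounds from below the tail of the time of the last mistake, when $\theta$ is uniformly distributed. We do not claim matching upper bounds for that tail.

(2) Suppose the labels of the states may change with time. Then (1.1) holds for $s\ge3$, with $s+1$ in place of $s$ on the right. Indeed, the rule of Section 2 needs only one waiting state in each slot, so it can take $a=s-1$. Conversely, any rule deciding $A$ has at most $s-1$ accepting states at each late time, and the proof of parts (a) and (b) applies with $a=s-1$.

(3) With unlimited memory there is no gap between countable sets and uncountable sets of dimension zero. Accept when the empirical mean is within $r_n=\sqrt{(\log n)/n}$ of $K_{j(n)}$, where $j(n)\to\infty$ slowly enough. By Hoeffding's inequality this rule decides $A$, and
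$$e_n\le|K_{j(n)}^{2r_n}|+2n^{-2}\le n^{-(1-d)/2+o(1)}.$$
Conversely, for any rule deciding $A$, let $Z_j$ be the set of $\theta\in J$ at which it accepts from time $j$ on with probability at least $\frac34$. These sets cover $A\cap J$. Pinsker's inequality gives $e_n\ge\frac12|Z_j^{c/\sqrt n}|$ for some $c>0$ and all large $n$. The best exponent of $1/n$ is therefore $\frac12(1-\dim_PA)$.
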